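# Vertical Asynchronous Federated Learning in the Optimal Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical federated learning (FL), $M$ clients hold different features of the same $N$ samples and train a joint predictor by exchanging embeddings with a server. This paper determines how much interaction that requires. We consider convex, possibly nonsmooth losses and averages of nonlinear local models of Gaussian complexity $\sqrt{V/N}$. If client $m$ has delay $D_m$, the minimax excess risk after $K$ server updates is, up to logarithmic factors,

$$\sqrt{\frac VN}+\frac1M\sum_{m=1}^M\min\Big\{1,\ \frac{D_m}{K},\ \sqrt V\Big(\frac{D_m}{K}\Big)^{3/2}\Big\}.$$

The upper bound is attained by a method in which clients fit randomly perturbed residuals. The lower bound, valid once $V$ is at least logarithmic, holds for every protocol that sends polynomially many bits. It allows unlimited local computation and any server-side model. In particular, $\tilde\Theta(\min\{N^{1/3},\sqrt{N/V}\})$ synchronous rounds are necessary and sufficient to match the centralized minimax rate.

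## 1 Introduction

Vertical FL serves organizations that record different attributes of the same people. Their local models are coupled through the loss, so a client can improve its model only after hearing what the others have learned. Each such exchange takes time, and some clients are much slower than others.

Chen, Jin, Sun and Yin [1] addressed this with VAFL, an asynchronous stochastic gradient method that perturbs local embeddings to obtain smoothness and privacy. They proved convergence rates under bounded and stochastic delays. Their work leads to three questions about the problem itself. How few rounds can any method use? How much does a slow client cost? Can heavier local computation or a richer architecture replace interaction? We answer these questions for additive predictors and convex losses.

### 1.1 Prior art

Related work falls into three groups.

**Vertical federated learning.** Asynchronous updates [1, 2], multiple local steps [3] and distributed Frank–Wolfe [4] all reduce the cost of coordination. When clients can solve proximal subproblems, smoothing and acceleration [5] give error $O(1/K)$ in $K$ synchronous rounds, or $O(1/K^2)$ for smooth losses. Auddy, Cai and Chakraborty [6] study interaction in private vertical linear regression.

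**Lower bounds on rounds.** The multi-round bounds for feature-partitioned optimization [7], like those for sample-partitioned optimization [8], restrict the operations that a method may perform. Kearns, Roth and Ryu [9] use a chain of Gaussian differences to bound the depth needed by networks of agents that pass on predictions. For arbitrary protocols, Assadi, Karpov and Zhang [10] prove round lower bounds for linear programming that are at most logarithmic in the input size. Our proof hides a difference chain inside the pointer chasing problem of Nisan and Wigderson [11]. It also uses the Fisher information bound of Barnes, Han and Özgür [12].

**Parallel optimization.** Bubeck et al. [13] showed that one batch of perturbed queries describes a Gaussian smoothing on a whole ball, which leads to depth $\tilde O(d^{1/3}\varepsilon^{-2/3})$. Related results cover maxima of finitely many losses [14] and $\ell_\infty$ geometry [15]. Perturbed linear oracles also accelerate Frank–Wolfe [16]. The exponent $3/2$ in our upper bound comes from this line of work. Our analysis further borrows sampling of constraints [17], the smoothing view of perturbed leaders [18], and optimistic prediction [19].

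### 1.2 This work

The paper has three main components.

1. A *lower bound for all protocols*. It holds for every sample size, and the learned predictor may be any function of the clients' messages.
2. An *asynchronous method* that matches it. Each client contributes an error determined by its own delay, so a straggler costs only its share.
3. The *optimal number of rounds*. However rich the local models are, $O(N^{1/3})$ synchronous rounds bring the excess risk down to the order of their Gaussian complexity. The exponent $1/3$ cannot be improved.

## 2 Vertical federated learning

### 2.1 Problem statement

The samples $(x_{n,1},\dots,x_{n,M},y_n)$, $n\le N$, are i.i.d. from an unknown distribution $\mathcal P$. Client $m$ holds the $x_{n,m}$, and the server holds the labels.

Client $m$ has a class $\mathcal H_m$ of local embeddings. These are functions from its features to $[-1,1]$, and they include the zero function. Examples are trees and neural networks with bounded output. The risk and the benchmark are

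$$F(f)=\mathbb E\,\ell(f(x);y),\qquad F^*=\inf\Big\{F(f):\ f(x)=\frac1M\sum_{m=1}^M f_m(x_m),\ f_m\in\operatorname{conv}\mathcal H_m\Big\}.$$

We assume the usual measurability conditions and $\mathbb E|\ell(0;y)|<\infty$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

### 2.2 Asynchronous protocols

Time runs in ticks $k=0,\dots,K$. At each tick the server receives the uploads that have arrived, updates its state, and sends a download to each client that connects. Each download is answered by one upload, which arrives at a later tick. The protocol does not control this schedule. After tick $K$, every client receives one final message.

Client $m$ has **delay at most $D_m$** if, at every tick $k\ge D_m$, the server holds its answer to a download made at tick $k-D_m$ or later. If all $D_m=1$, the ticks are synchronous rounds. We take each $D_m$ to be a power of two, which affects only constants.

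A **$B$-bit protocol** uses messages of predetermined lengths that total at most $B$ bits during training. To predict on a fresh sample, the clients send at most $B$ bits in total, and the server outputs any function of those bits and its state. Computation and shared randomness are unrestricted.

Let $V\ge1$ be the complexity parameter in Assumption 2 below. Define

$$\epsilon_m(T)=\min\Big\{1,\frac{D_m}T,\sqrt V\Big(\frac{D_m}T\Big)^{3/2}\Big\},\qquad \epsilon(T)=\frac1M\sum_{m=1}^M\epsilon_m(T).$$

Let $\Lambda\le2+\log_2K$ be the number of distinct values of $\min\{D_m,K\}$.

### 2.3 Perturbed client updates

On $\mathbb R^N$ we use $\langle u,v\rangle=\frac1N\sum_nu_nv_n$, together with its norm and gradients. Put

$$L(u)=\frac1N\sum_n\ell(u_n;y_n),\qquad U_m=\{(h(x_{n,m}))_{n\le N}:h\in\mathcal H_m\}.$$

Client $m$ uses two local operations. The first, $\mathrm{best}_m(v)$, maximizes $\langle v,\cdot\rangle$ over $U_m$. The second, $\mathrm{proj}_m(v)$, projects $v$ onto $\operatorname{conv}U_m$.

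The server stores all uploaded embeddings in sets $W_m$ and minimizes the loss over $\mathcal W=\frac1M\sum_m\operatorname{conv}W_m$. It also keeps a running sum of residuals, meaning negative gradients of the loss. A client extrapolates this sum and fits many noisy copies of the extrapolation.

Set $q=1$ for nonsmooth losses and $q=2$ for smooth losses. Let $A=400^2$, $\eta=K^{-3q}$ and $Q=\lceil CN\eta^{-1}\log(2MK)\rceil$.

For $T=1,2,4,\dots$, **epoch $T$** consists of the ticks $T\le k<2T$. Its target accuracy is $\psi_T=(\sqrt\Lambda\,\epsilon(T))^q$.

- If $q=1$, let $\mu_T=\psi_T$ and $L_T(u)=\min_v\{L(v)+\|u-v\|^2/(2\mu_T)\}$.
- If $q=2$, let $\mu_T=1$ and $L_T=L$.

Client $m$ is **timely** in epoch $T$ if $D_m\le T/4$. Its parameters in that epoch are

$$\rho_m=\Big(128A\Lambda\,\frac{\psi_T}{\mu_T}\,\frac{D_m^3}T\Big)^{1/2},\qquad \nu_m=\rho_m\sqrt{T/D_m}.$$

> **Algorithm 1.** Initialize $W_m=\{0\}$ for all $m$.
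>
> **Server, at tick $k$ of epoch $T$:**
> 1. Add the newly arrived vectors to the sets $W_m$. If $k=T$, set $S=0$.
> 2. Find $u^k\in\arg\min_{\mathcal W}L_T$. Set $P^k=L_T(u^k)$ and $z^k=-\nabla L_T(u^k)$.
> 3. *Accept* $k$ if $k\ge3T/2$ and $P^{k-2D_m}-P^k\le16A\Lambda\psi_TD_m/T$ for every timely $m$. If $k$ is accepted, add $z^k$ to $S$.
> 4. Send $(T,S,z^k)$ to each connecting client.
>
> **Client $m$, on receiving $(T,S,z)$, if it is timely:**
>
> 5. For each $j=0,\dots,2D_m-1$, put $v=S+jz$. Upload $\mathrm{proj}_m(v/\nu_m)$. Also upload $\mathrm{best}_m(v+\rho_m\sqrt N g)$ for $Q$ independent draws $g\sim\mathcal N(0,I_N)$.
>
> **After tick $K$:**
>
> 6. The server minimizes $L$ over $\mathcal W$ and sends each client its convex weights. Client $m$ sets $\hat f_m$ to the corresponding combination of its embeddings. The predictor is $\hat f=\frac1M\sum_m\hat f_m$.

All transmitted vectors, and the embeddings sent at prediction time, are rounded to multiples of $\eta$. The final weights are rounded down to multiples of $\eta/|W_m|$. Algorithm 1 is therefore a $(2MNK)^C$-bit protocol, whatever the number of features or parameters.

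## 3 Convergence analysis

We use three assumptions. All proofs are in the supplementary materials.

**Assumption 1.** For every $y$, the loss $\ell(\cdot;y)$ is convex and $1$-Lipschitz.

**Assumption 2.** For every $m$ and every sample, $U_m$ is compact and $\mathbb E\max_{u\in U_m}\sum_ng_nu_n\le\sqrt{VN}$, where $g\sim\mathcal N(0,I_N)$.

**Assumption 3.** Client $m$ has delay at most $D_m$.

A finite class satisfies Assumption 2 whenever $V\ge2\ln|\mathcal H_m|$. The parameter $V$ may depend on $N$, so nonparametric classes are included.

### 3.1 Convergence under bounded delay

We begin with nonsmooth losses.

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 with $q=1$ satisfies*

$$\mathbb EF(\hat f)-F^*\le\sqrt{2\pi V/N}+C\sqrt\Lambda\,\epsilon(K).$$

Smoothness squares the optimization error.

**Theorem 2.** *Suppose in addition that $\ell(\cdot;y)$ has a $1$-Lipschitz derivative and that all $D_m$ are equal. Then Algorithm 1 with $q=2$ satisfies*

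$$\mathbb EF(\hat f)-F^*\le\sqrt{2\pi V/N}+C\,\epsilon(K)^2.$$

The cube root has a short explanation. In the synchronous nonsmooth case, the noise added to the average residual has size about $\sqrt N/K^{3/2}$ per sample. At $K=N^{1/3}$ this is a constant, so the error from fitting the noise is of the order of the Gaussian complexity.

### 3.2 Convergence under stochastic unbounded delay

Suppose that, at each tick, the age of client $m$'s newest answered download exceeds $d$ with probability at most $C\exp(-d/\tau_m)$, where $\tau_m\ge1$. By a union bound, Assumption 3 holds with probability $1-K^{-3}$ for some $D_m=O(\tau_m\log(2MK))$. The empirical optimization error is always bounded by a constant, and $K^{-3}\le\epsilon(K)$. Theorem 1 therefore holds with these $D_m$.

## 4 Lower bounds for arbitrary protocols

Write $\lambda=\log_2(2BK)$. The next result shows that the optimization terms above are unavoidable, however many samples are available.

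**Theorem 3.** *Fix $M\ge2$, positive integers $N,K,B$, delays $D_m$, and $V\ge C\lambda$. There are finite classes satisfying Assumption 2 and a schedule satisfying Assumption 3 for which every $B$-bit protocol has, for some $\mathcal P$,*

$$\mathbb EF(\hat f)-F^*\ge c\Big(\frac{\epsilon(K)}{\Lambda\lambda}\Big)^q.$$

*Here $q=1$ for the absolute loss, and $q=2$ for the Huber loss with threshold $1$.*

The hard instance has $(2BK)^{O(1)}$ jointly Gaussian features, and its local models are sparse two-layer networks. The label is nearly a telescoping sum of features that belong alternately to two groups of clients. Each message can identify only one more term of the sum.

Let $\mathcal E$ be the minimax expected excess risk of $B$-bit protocols, in the worst case over losses, classes and schedules satisfying Assumptions 1–3.

**Theorem 4.** *If $M\ge2$, $B\ge(2MNK)^C$ and $C\lambda\le V\le N$, then*

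$$c\Big(\sqrt{\frac VN}+\frac{\epsilon(K)}{\Lambda\lambda}\Big)\le\mathcal E\le C\Big(\sqrt{\frac VN}+\sqrt\Lambda\,\epsilon(K)\Big).$$

*In particular, the number of synchronous rounds needed for excess risk $O(\sqrt{V/N})$ is $\min\{N^{1/3},\sqrt{N/V}\}$, up to a factor $O(\lambda)$.*

For polynomial or quasi-polynomial $B$, the two bounds differ by a polylogarithmic factor.

## 5 Remarks

In the synchronous case there are two regimes. Up to about $K=V$ rounds, the classical rate $1/K$ is optimal within logarithmic factors, even with unlimited local computation. Beyond that point, the optimal rate is $\sqrt V/K^{3/2}$.

These results concern interaction. Algorithm 1 sends polynomially large messages and solves local fitting problems exactly, which can be computationally hard. The updates of VAFL are far cheaper. VAFL also allows a nonconvex server model and addresses privacy. Our upper bound competes only with additive predictors and makes no privacy claim, while our lower bound allows any server model.

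---

# Supplementary materials

We first give four lemmas and then prove the theorems in order. Total variation distance is written $\mathrm{TV}$.

## A Supporting lemmas

A finite set is an **$\eta$-net** for a distribution on $\mathbb R^N$ if it meets every open halfspace of probability greater than $\eta$. The following is the net theorem of [20], applied to halfspaces, whose VC dimension is $N+1$.

**Lemma 1.** *With probability at least $1-\delta$, an i.i.d. sample of size at least $\max\{\frac4\eta\log_2\frac2\delta,\ \frac{8(N+1)}\eta\log_2\frac{13}\eta\}$ is an $\eta$-net.*

The next lemma shows that an upload computed at one point remains useful on a ball around it. Fix a client, drop its index, and define

$$G_1(S)=\mathbb E\max_{u\in U}\langle S+\rho\sqrt Ng,u\rangle,\qquad G_2(S)=\max_{u\in\operatorname{conv}U}\Big\{\langle S,u\rangle-\frac\nu2\|u\|^2\Big\}.$$

**Lemma 2.** *Let the finite set $W$ contain $0$, the vector $\mathrm{proj}(v/\nu)$, and an $\eta$-net for the law of $\mathrm{best}(v+\rho\sqrt Ng)$. Let $\|S-v\|\le\rho$, let $Z$ be arbitrary, and put $b=\max_{w\in W}\langle Z,w\rangle$. Then*

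$$G_1(S)-G_1(S-Z)\le b+2\sqrt\eta\,\|Z\|,\qquad G_2(S)-G_2(S-Z)\le b+\frac{\rho^2}{2\nu}.$$

*Proof.* Put $u=\mathrm{best}(S+\rho\sqrt Ng)$. Using $u$ as a candidate in the maximum that defines $G_1(S-Z)$ gives

$$G_1(S)-G_1(S-Z)\le\mathbb E\langle Z,u\rangle\le b+\|Z\|\,\mathbb P(\langle Z,u\rangle>b).$$

The second inequality uses $b\ge0$ and $\|u\|\le1$.

The halfspace $\{\langle Z,\cdot\rangle>b\}$ misses $W$. The last probability would therefore be at most $\eta$ if the Gaussian were centered at $v$. The likelihood ratio between the centers $S$ and $v$ has second moment $\exp(\|S-v\|^2/\rho^2)<4$. By Cauchy–Schwarz, the probability is at most $2\sqrt\eta$.

The function $G_2$ is convex, and its gradient $\mathrm{proj}(\cdot/\nu)$ is $1/\nu$-Lipschitz. With $w=\mathrm{proj}(v/\nu)$,

$$G_2(S)\le G_2(v)+\langle w,S-v\rangle+\frac{\rho^2}{2\nu},\qquad G_2(S-Z)\ge G_2(v)+\langle w,S-Z-v\rangle.$$

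Subtracting proves the second claim. ∎

We also need a reversible form of pointer chasing, for which we adapt the argument of [11]. Let $t$ be odd, and let $\phi_1,\dots,\phi_t:\mathbb Z_p\to\mathbb Z_p$ be independent uniformly random functions. Bob holds those with odd index, and Alice holds those with even index. Define

$$a_0=a_1=0,\qquad a_{i+1}=a_{i-1}+\phi_i(a_i).$$

**Lemma 3.** *Suppose that a deterministic protocol sends $t-2$ messages, with predetermined speakers and lengths and at most $B$ bits in total. Bob then outputs a set $\mathcal S\subseteq\mathbb Z_p$ of size at most $s$. Then*

$$\mathbb P(a_t\in\mathcal S)\le\frac sp+t\sqrt{\frac{B+t\ln p}{2p}}.$$

*Proof.* Let $\Gamma_j$ consist of the first $j$ messages and $a_0,\dots,a_{j+1}$. Each item in $\Gamma_j$ is a function of the earlier items and one party's input. The two inputs therefore remain independent given $\Gamma_j$.

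Let $\delta_j$ be the expected TV distance between the uniform law and the law of $a_{j+2}$ given $\Gamma_j$. Then $\delta_0=0$.

Fix $j<t-2$. Call the owner of $\phi_{j+1}$ the first party and the owner of $\phi_{j+2}$ the second party. Let $\Gamma'$ be $\Gamma_j$ together with message $j+1$ if the second party sends it, and $\Gamma_j$ otherwise. Conditional independence gives two facts.

- The pointer $a_{j+2}$ has the same law given $\Gamma'$ as given $\Gamma_j$.
- Given $\Gamma'$, the rest of $\Gamma_{j+1}$ depends only on the first party's input, so it is independent of $\phi_{j+2}$.

Let $d(a)\in[0,1]$ be the TV distance from uniform of $\phi_{j+2}(a)$ given $\Gamma'$. The two facts yield

$$\delta_{j+1}=\mathbb E\,d(a_{j+2})\le\delta_j+\frac1p\sum_a\mathbb E\,d(a).$$

The values of $\phi_{j+2}$ are independent. Measuring information in nats,

$$\sum_aI(\phi_{j+2}(a);\Gamma')\le H(\Gamma')\le B+t\ln p.$$

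Pinsker's and Jensen's inequalities now give $\delta_{j+1}\le\delta_j+\sqrt{(B+t\ln p)/(2p)}$.

Finally, given $\Gamma_{t-2}$, the pointer $a_t$ depends only on Alice's input and $\mathcal S$ only on Bob's. Hence $\mathbb P(a_t\in\mathcal S)\le s/p+\delta_{t-2}$. ∎

The last lemma says that a short message is sensitive to few coordinates of a noisy input. Its first step is the Gaussian bound of [12].

**Lemma 4.** *Let $\chi$ map a Euclidean space to $\{0,1\}^B$. Let $Q_u$ be the law of $\chi(u+\sigma\xi)$, where $\xi$ is standard Gaussian. Let $u$ have independent centered Gaussian coordinates of variance at least $1$. Then all but at most $2B/\sigma^2$ coordinate vectors $e_i$ satisfy*

$$\mathbb E_u\,\mathrm{TV}(Q_u,Q_{u+\delta e_i})\le\delta\qquad\text{for all }\delta\in[0,1].$$

*Proof.* Fix $u$. For a message $b$ of positive probability, put $\theta_b=\mathbb E[\xi\mid\chi(u+\sigma\xi)=b]$. Jensen's inequality gives

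$$\exp(|\theta_b|^2)\le\frac{\mathbb E\exp(\theta_b\cdot\xi)}{Q_u(b)}=\frac{\exp(|\theta_b|^2/2)}{Q_u(b)}.$$

Thus $|\theta_b|^2\le2\ln(1/Q_u(b))$.

Differentiating the Gaussian density gives $\partial_iQ_u(b)=Q_u(b)\theta_{b,i}/\sigma$. Put $J_i(u)=\sum_b|\partial_iQ_u(b)|$. By Cauchy–Schwarz,

$$\sum_iJ_i(u)^2\le\sigma^{-2}\sum_bQ_u(b)|\theta_b|^2\le2B/\sigma^2.$$

So $\mathbb E_uJ_i(u)^2\le1$ for all but at most $2B/\sigma^2$ indices. For such an index, a Gaussian change of measure and Cauchy–Schwarz give $\mathbb E_uJ_i(u+se_i)\le\exp(s^2/2)$. The expected TV distance is therefore at most $\frac12\int_0^\delta\exp(s^2/2)\,ds\le\delta$. ∎

## B Proof of Theorems 1 and 2

Algorithm 1 draws at most $MK^2$ batches of $Q$ vectors, each with fresh randomness. By Lemma 1, all the unrounded batches are $\eta$-nets for their laws with probability at least $1-K^{-3}$. We work on this event until Section B.4.

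Let $u^*=\frac1M\sum_mu_m^*$ minimize $L$ over $\frac1M\sum_m\operatorname{conv}U_m$, and put $L^*=L(u^*)$. A superscript $k$ denotes the state after tick $k$. Define

$$\Delta_k=\min_{\mathcal W^k}L-L^*.$$

This sequence is nonincreasing, and it is at most $1$ because $0\in\mathcal W^k$. For $T\le K$, the definitions give

$$\psi_T\le8\psi_{2T},\qquad \psi_T\ge T^{-3q/2}\ge\sqrt\eta\ge\eta.$$

We prove by induction that every completed epoch satisfies

$$\Delta_{2T-1}\le A\psi_T/8.\tag{1}$$

For $T\le2$, this follows from $\psi_T\ge1/8$. Now let $T\ge4$, and write $\psi=\psi_T$ and $\mu=\mu_T$. The previous epoch gives $\Delta_T\le A\psi$.

In both cases of $q$, the function $L_T$ is convex and $1$-Lipschitz, has a $1/\mu$-Lipschitz gradient, and satisfies $L-\psi/2\le L_T\le L$. In particular, $\|z^k\|\le1$.

### B.1 Many ticks are accepted

For ticks $s\le k$ in the epoch, convexity and smoothness give

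$$L_T(u^s)\ge L_T(u^k)+\langle\nabla L_T(u^k),u^s-u^k\rangle+\frac\mu2\|z^s-z^k\|^2.$$

The inner product is nonnegative, because $u^s\in\mathcal W^k$ and $u^k$ is optimal there. Therefore

$$\|z^s-z^k\|^2\le\frac2\mu(P^s-P^k).\tag{2}$$

We have $P^T\le L^*+A\psi$. Allowing for rounding, we also have $P^{2T-1}\ge L^*-\eta-\psi/2$. The total decrease during the epoch is thus at most $2A\psi$. For each timely delay $D$, it follows that

$$\sum_{k=3T/2}^{2T-1}(P^{k-2D}-P^k)\le4AD\psi.$$

At most $T/(4\Lambda)$ ticks fail the test for $D$, and there are at most $\Lambda$ timely delay values. The number $n_a$ of accepted ticks is therefore at least $T/4$.

For a timely client, put $r_m=\rho_m/(2D_m)$. The acceptance test and (2) imply

$$\|z^k-z^s\|\le r_m\quad\text{if $k$ is accepted and }k-2D_m\le s\le k.\tag{3}$$

### B.2 The contribution of one client

Define

$$R_m=\sum_{k\text{ accepted}}\Big(\langle z^k,u_m^*\rangle-\max_{w\in W_m^k}\langle z^k,w\rangle\Big).$$

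We claim that

$$\frac{R_m}{n_a}\le46\sqrt{A\Lambda\psi/\mu}\ \epsilon_m(T)+3\psi.\tag{4}$$

Suppose first that $m$ is not timely. Then $D_m\ge T/2$, so $\epsilon_m(T)>1/3$. Also $\psi/\mu\ge1/9$: the ratio equals $1$ when $q=1$, and it equals $\epsilon_m(T)^2$ when $q=2$ because the delays are equal. Since $R_m\le n_a$, inequality (4) follows.

Now let $m$ be timely. Divide the ticks in $[3T/2,2T)$ into $T/(2D_m)$ blocks of length $D_m$, and consider one block $k_0,\dots,k_1$.

At tick $k_0$, the server holds an answer to a download from some tick $s\in[k_0-D_m,k_0-1]$. This tick lies in the current epoch. Let $j\le2D_m-1$ be the number of accepted ticks in $(s,k_1]$. By (3),

$$\|S^{k_1}-(S^s+jz^s)\|\le(2D_m-1)r_m.$$

Rounding the download moves $S^s+jz^s$ by at most $2D_m\eta\le K^{-2}\le r_m$. One of the points $v$ used by the client is therefore within $\rho_m$ of $S^{k_1}$.

Apply Lemma 2 to the unrounded upload together with $0$, taking $S=S^{k_1}$ and $Z=S^{k_1}-S^{k_0-1}$. The rounded upload is stored throughout the block, so

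$$b\le\sum_{\substack{k_0\le k\le k_1\\k\text{ accepted}}}\ \max_{w\in W_m^k}\langle z^k,w\rangle+\eta\|Z\|.$$

Now sum over the blocks. The differences of $G_1$ and of $G_2$ telescope from $S=0$, and the norms $\|Z\|$ sum to at most $n_a$. Assumption 2 and the definitions give

$$G_1(0)\le\rho_m\sqrt V,\qquad G_1(S)\ge\langle S,u_m^*\rangle,$$

$$G_2(0)=0,\qquad G_2(S)\ge\langle S,u_m^*\rangle-\nu_m/2.$$

We obtain the two bounds

$$R_m\le\rho_m\sqrt V+3\psi n_a,$$

$$R_m\le\frac{\nu_m}2+\frac T{2D_m}\cdot\frac{\rho_m^2}{2\nu_m}+\psi n_a\le\rho_m\sqrt{T/D_m}+\psi n_a.$$

Take the smaller one, divide by $n_a\ge T/4$, and substitute $\rho_m$. Since $4\sqrt{128}<46$, this proves (4).

### B.3 Completing the induction

Optimality of $u^k$ gives $\langle z^k,u^k\rangle=\frac1M\sum_m\max_{w\in W_m^k}\langle z^k,w\rangle$. Monotonicity and convexity give

$$P^{2T-1}-L_T(u^*)\le P^k-L_T(u^*)\le\langle z^k,u^*-u^k\rangle.$$

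Average over the accepted ticks and apply (4). For both values of $q$, we have $\sqrt{\psi/\mu}\cdot\sqrt\Lambda\,\epsilon(T)=\psi$. Hence

$$\Delta_{2T-1}\le P^{2T-1}-L_T(u^*)+\psi/2\le(46\sqrt A+3.5)\psi\le A\psi/8.$$

This proves (1). The last completed epoch has $T>K/4$, so $\Delta_K\le C(\sqrt\Lambda\,\epsilon(K))^q$.

### B.4 From empirical to population risk

Failure of the net event adds at most $K^{-3}$ to $\mathbb E\Delta_K$. Rounding the uploads, weights and predictions adds at most $3\eta$ to the loss. Both terms are $O(\epsilon(K)^q)$.

By symmetrization and contraction [21], the expected supremum of population risk minus empirical risk is at most twice the Rademacher complexity of the benchmark class. Convex hulls and averaging do not increase this complexity beyond the largest one among the $\mathcal H_m$. Rademacher complexity is at most $\sqrt{\pi/2}$ times Gaussian complexity. The expected supremum is therefore at most $\sqrt{2\pi V/N}$.

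Finally, $\mathbb EL^*\le F^*$. Adding these bounds proves both theorems. ∎

## C Proof of Theorem 3

### C.1 Reduction to two parties

Group the clients by the value of $\min\{D_m,K\}$. Some group $\mathcal C$, with common value $D$, contributes at least $\epsilon(K)/\Lambda$ to $\epsilon(K)$.

Bob simulates $\min\{|\mathcal C|,\lfloor M/2\rfloor\}$ clients of this group. Alice simulates the server and all other clients, so she has at least as many clients as Bob. The fraction $\omega$ of clients assigned to Bob satisfies

$$\omega\min\{D/K,\sqrt V(D/K)^{3/2}\}\ge\frac{\epsilon(K)}{3\Lambda}.\tag{5}$$

Bob's clients connect at the ticks $0,D,2D,\dots$ below $K$. The other clients connect at every tick. Each upload arrives one tick after its download, so Assumption 3 holds.

Including the final message, Alice and Bob exchange $t-2$ messages, where

$$t=2\lceil K/D\rceil+3,\qquad 5\le t\le7K/D.$$

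### C.2 The hard instance

Let $p=10^6Bt^4$, and draw $\phi_1,\dots,\phi_t$ as in Lemma 3. Define permutations of $\mathbb Z_p^2$ by

$$\pi_i(a,a')=(a',\,a+\phi_i(a')).$$

The points $v_i=(a_{i-1},a_i)$ form a path, with $v_1=(0,0)$ and $v_{i+1}=\pi_i(v_i)$.

To generate one sample, draw independent standard Gaussians $\zeta_{i,v}$ and $\xi_{i,v}$ for $i\le t$ and $v\in\mathbb Z_p^2$. Set $\zeta_{t+1,v}=0$ and $\sigma=1/(200t)$. The features and the label are

$$x_{i,v}=\zeta_{i,v}-\zeta_{i+1,\pi_i(v)}+\sigma\xi_{i,v},\qquad y=\gamma\zeta_{1,v_1},$$

where $\gamma$ is specified below. Bob's clients see the features with odd $i$, and Alice's clients see those with even $i$.

Set

$$\kappa=\min\Big\{t,\Big\lfloor\frac V{2\ln(tp^2+1)}\Big\rfloor\Big\},\qquad s=2\sqrt{\ln(1400t^2)},$$

$$\beta=\frac1{s\sqrt{3\kappa}},\qquad J=\lceil t/\kappa\rceil,\qquad\gamma=\frac{\omega\beta}J.$$

The condition $V\ge C\lambda$ ensures $\kappa\ge1$.

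A client's class consists of the functions $\operatorname{clip}(\beta\sum_{e\in I}x_e)$, where $I$ is a set of at most $\kappa$ of its features and clipping is to $[-1,1]$. There are at most $(tp^2+1)^\kappa$ such functions, so Assumption 2 holds. The classes do not depend on the $\phi_i$.

### C.3 The benchmark has small risk

Along the path, the features telescope:

$$\sum_{i=1}^tx_{i,v_i}=\zeta_{1,v_1}+\sigma\sum_{i=1}^t\xi_{i,v_i}.$$

Split each party's path features into $J$ sets of size at most $\kappa$, allowing empty sets. Let all of Bob's clients, and equally many of Alice's, use the average of their party's $J$ corresponding functions. The remaining clients use zero. Call the resulting predictor $f$. Without clipping, it would equal $\gamma\sum_ix_{i,v_i}$.

The features held by one party are independent and have variance at most $3$. Each argument of $\operatorname{clip}$ is therefore a centered Gaussian with standard deviation at most $1/s$. For a standard Gaussian $g$, we have $\mathbb E(|g|-s)_+^2\le\exp(-s^2/2)$. Also $2\omega/s=2\gamma J\sqrt{3\kappa}\le7\gamma t$. It follows that

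$$\big(\mathbb E(f(x)-y)^2\big)^{1/2}\le\gamma\sigma\sqrt t+\frac{2\omega}s\exp(-s^2/4)\le\frac\gamma{100\sqrt t}.\tag{6}$$

### C.4 The learned predictor has large risk

Alice and Bob can generate all $N$ training samples without communication. They draw the Gaussians from shared randomness, and each computes its own features from its own functions $\phi_i$.Fix these Gaussians and all of the protocol's randomness. Training is now a deterministic protocol of the kind in Lemma 3. The bounds below hold for every such choice.

After training, the joint prediction message of Bob's clients is a function $\chi$ of their fresh features. This function is determined by Bob's input and the transcript.

Each $\pi_i$ is a permutation, so Bob's noiseless features are independent Gaussians of variance $1$ or $2$. Their law does not depend on any $\phi_i$. Bob can therefore list the at most $2B/\sigma^2$ exceptional coordinates of Lemma 4.

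If the coordinate $(t,v_t)$ is on this list, then $a_t$ is among the last components of the listed indices. By Lemma 3, this has probability at most

$$\frac{80000Bt^2}p+t\sqrt{\frac{B+t\ln p}{2p}}\le\frac12.$$

Fix functions $\phi_i$ for which $(t,v_t)$ is not exceptional, and put $\delta=1/(2\sqrt t)\le1/4$. In a fresh sample, add $\delta$ to each of $\zeta_{1,v_1},\dots,\zeta_{t,v_t}$. Write $(\hat y,y)$ for the original prediction and label, and $(\hat y',y')$ for the shifted ones. The shift has three properties.

1. Its Euclidean length is $1/2$. By Pinsker's inequality, the laws of $(\hat y,y)$ and $(\hat y',y')$ are within TV distance $1/4$.
2. It changes the label to $y'=y+\gamma\delta$.
3. It changes only the feature $x_{t,v_t}$. The shifts cancel in the earlier path features, and no other feature involves a shifted variable because each $\pi_i$ is injective.

By the third property and Lemma 4, we can couple Bob's two messages, given $\zeta$ and Alice's noise, so that $\mathbb P(\hat y\ne\hat y')\le1/4$. Whenever $\hat y=\hat y'$, at least one of the two prediction errors is at least $\gamma\delta/2$.

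Let $\alpha=\mathbb P(|\hat y-y|\ge\gamma\delta/2)$. The first property now gives $\alpha+(\alpha+\frac14)\ge\frac34$, so $\alpha\ge1/4$. Averaging over the $\phi_i$, we obtain

$$\mathbb P\Big(|\hat y-y|\ge\frac\gamma{4\sqrt t}\Big)\ge\frac18.\tag{7}$$

By (6) and (7), the average excess risk under the absolute loss is at least $(\frac1{32}-\frac1{100})\gamma/\sqrt t$. Under the Huber loss it is at least $(\frac1{256}-\frac1{20000})\gamma^2/t$. After averaging over the fixed randomness, some choice of the $\phi_i$, and hence some $\mathcal P$, attains the bound.

It remains to estimate $\gamma$. We have $s=O(\sqrt\lambda)$, $J\le2t/\kappa$ and $\kappa\ge c\min\{t,V/\lambda\}$. Together with (5), these give

$$\frac\gamma{\sqrt t}\ge\frac{c\,\omega\sqrt\kappa}{s\,t^{3/2}}\ge\frac{c\,\omega}\lambda\min\Big\{\frac1t,\frac{\sqrt V}{t^{3/2}}\Big\}\ge\frac{c\,\epsilon(K)}{\Lambda\lambda}.\qquad∎$$

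## D Proof of Theorem 4

The upper bound is Theorem 1. In view of Theorem 3, it suffices to show $\mathcal E\ge c\sqrt{V/N}$. This is the classical hypercube argument, which we include for completeness.

Let $d=\lfloor V\rfloor$. Every client sees the same uniform index $j\in\{1,\dots,d\}$, and its class contains all maps from indices to $[-1,1]$. If index $j$ occurs $N_j$ times, the expectation in Assumption 2 is at most $\sum_j\sqrt{N_j}\le\sqrt{dN}$.

Use the absolute loss and labels $y\in\{\pm1\}$ with $\mathbb E[y\mid j]=\beta s_j$. Here $\beta=\sqrt{d/(6N)}$, and the $s_j$ are independent uniform signs. Clipping predictions to $[-1,1]$ cannot increase the loss. After clipping, the excess risk is

$$\frac\beta d\sum_j\big(1-s_j\hat f(j)\big).$$

Flipping one sign changes the law of the sample by Kullback–Leibler divergence $\frac Nd\beta\ln\frac{1+\beta}{1-\beta}\le3N\beta^2/d=1/2$. By Pinsker's inequality, $\mathbb E\,s_j\hat f(j)\le1/2$. The expected excess risk is therefore at least $\beta/2$.

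For synchronous rounds, $\Lambda=1$ and $\epsilon(K)=\min\{1/K,\sqrt V/K^{3/2}\}$. This is at most $\sqrt{V/N}$ exactly when $K\ge\min\{\sqrt{N/V},N^{1/3}\}$. Conversely, by Theorem 3, excess risk $O(\sqrt{V/N})$ forces $\epsilon(K)=O(\lambda\sqrt{V/N})$. This requires $K=\Omega(\min\{\sqrt{N/V},N^{1/3}\}/\lambda)$. ∎
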